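# Limits of Superstructure Beta-min Conditions for Learning Gaussian Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovery of the Markov equivalence class of a faithful, well-conditioned Gaussian model on $m$ variables. A superstructure is given, and nonzero regression coefficients are bounded away from zero only for the orderings that fit inside it. Xu, Taeb, Küçükyavuz and Shojaie state that early-stopped $\ell_0$-penalized likelihood succeeds under this condition whenever the superstructure contains the moral graph. We show that no estimator has such a guarantee uniformly over these models, at any sample size, even when the moral graph is known and has degree at most six. We then find sharp rates under a corrected hypothesis, for bounded degree and fixed signal strength. If the superstructure contains the square of the moral graph, order $\log m$ samples are necessary and sufficient. Penalized likelihood, restricted to graphs whose moral graph lies in the true one, then succeeds with order $m\log m$ samples. This rate cannot be improved by any choice of penalty, or by replacing the square with any fixed higher power.

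## 1. Introduction

### 1.1 Background and Related Works

A Gaussian structural equation model with arbitrary noise variances determines its directed acyclic graph (DAG) at best up to Markov equivalence. Faithfulness identifies the equivalence class, but it gives no sample size that works for all models (Robins et al., 2003). Finite-sample guarantees therefore need a quantitative assumption.

One option is strong faithfulness (Kalisch and Bühlmann, 2007), which excludes many models (Uhler et al., 2013). A second is that the noise variances are equal or nearly equal (Ghoshal and Honorio, 2018; Chen et al., 2019); optimal rates for equal variances were found by Gao et al. (2022). A third is the beta-min condition of van de Geer and Bühlmann (2013), which constrains the regression coefficients in *every* ordering of the variables. Zhou and Chang (2023) prove high-dimensional selection consistency under a strong condition of this type.

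Xu et al. (2024) propose a much weaker form of the third option. They minimize the $\ell_0$-penalized negative log-likelihood by mixed-integer programming, over DAGs inside a superstructure that contains the moral graph. Their beta-min condition concerns only the orderings whose population DAG lies in the superstructure. Their Theorem 2 asserts that an early-stopped solution recovers the equivalence class with probability at least $0.9$. For bounded degree, fixed signal strength and order $m$ edges, its hypotheses call for order $m^2\log m$ samples. We ask how far this guarantee can be improved.

### 1.2 Our Contributions

Let $M$ be the true moral graph.

First, we show that the guarantee fails as stated, and that no other estimator attains it (Theorem 1). We construct two arbitrarily close models that satisfy all its hypotheses with superstructure $M$. All but six of their edges are compelled in both models, in opposite directions.

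Second, we show that the condition becomes sufficient when the superstructure contains $M^2$ (Theorem 2).

Third, we show that penalized likelihood then needs a factor of order $m$ more samples than the best estimator, in the worst case (Theorem 3).

The table gives the orders of the worst-case sample sizes. The bounds on degree, conditioning and signal strength are fixed constants, loose enough to admit our examples. Penalized likelihood searches over the DAGs whose moral graph lies in $M$.

| Superstructure in the beta-min condition | Best estimator | Penalized likelihood |
|---|---|---|
| equal to $M$ | no sample size suffices | no sample size suffices |
| containing $M^k$, for fixed $k\ge2$ | $\log m$ | $m\log m$ |

Several ingredients are known. Approaching an unfaithful distribution by faithful ones is the method of Robins et al. (2003), and time reversibility of Gaussian autoregressions is classical (Weiss, 1975). The difficulty here is to hide the resulting cancellations from every ordering that the superstructure admits. Our upper bounds use a fact about marginal graphs from Squires et al. (2020) and a transformation theorem of Chickering (2002). Our rate-optimal estimator is a restricted form of the sparsest permutation method (Raskutti and Uhler, 2018).

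### 1.3 Notations and Definitions

Graphs have vertex set $V$, with $|V|=m\ge2$. For a DAG $D$, we write $|D|$ for the number of edges and $\mathrm{pa}_D(v)$ for the parents of $v$. The moral graph $\mathrm{moral}(D)$ joins two vertices if they are adjacent or share a child. We call $D$ an I-map of a distribution that is Markov to $D$.

An edge is compelled if it has the same direction throughout the Markov equivalence class. The distance $d_{\rm cpdag}$ counts the differing entries in the adjacency matrices of two completed partially directed acyclic graphs.

For an undirected graph $H$, the set $N_H(v)$ contains the neighbours of $v$, and $H^k$ joins distinct vertices at distance at most $k$. Total variation distance is denoted by $\mathrm{TV}$.

## 2. Problem setup

### 2.1 Modeling Framework

We observe $n$ independent draws from $P=\mathcal N(0,\Sigma)$, with uncentred sample covariance $\hat\Sigma$. Let $b(v\mid S)$ and $\omega(v\mid S)$ be the coefficient vector and residual variance in the regression of $X_v$ on $X_S$. Hats denote their sample versions, and $\omega(v)=\omega(v\mid\emptyset)$.

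For an ordering $\pi$, write $u\prec v$ if $u$ precedes $v$, and let $\mathrm{pre}(v)=\{u:u\prec v\}$. The DAG $G_\pi$ has the edge $u\to v$ when $b_u(v\mid \mathrm{pre}(v))\neq0$. It is an I-map of $P$. For an undirected superstructure $H$, put
$$\Pi(H)=\{\pi:\text{ the skeleton of }G_\pi\text{ is contained in }H\}.$$
Let $0<\beta\le1$ and $\kappa\ge1$.

**Assumption 1** (faithfulness). $P$ is Markov and faithful to a DAG $G^\star$ with $s^\star$ edges, and $M=\mathrm{moral}(G^\star)$ is contained in $H$.

**Assumption 2** (conditioning). The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and each row of $\Sigma$ has $\ell_1$ norm at most $\kappa$.

**Assumption 3** (beta-min over $H$). For every $\pi\in\Pi(H)$ and every edge $u\to v$ of $G_\pi$, we have $|b_u(v\mid\mathrm{pre}(v))|\ge\beta$.

Denote the class of these distributions by $\mathcal P(H,\beta,\kappa)$, and let $d\ge1$ bound the degree of $H$.

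Every member of this class satisfies Assumptions 1–6 of Xu et al. (2024) once $n\ge Cds^\star m\log m/\beta^2$, with $C$ sufficiently large. Indeed, for $\pi\in\Pi(H)$ the in-degrees are at most $d$ and the residual variances lie in $[1/\kappa,\kappa]$. The diagonal entries of $\Sigma\otimes\Sigma$ are at least $\kappa^{-2}$. Finally, $\beta$ exceeds their thresholds, the larger of which has order $(ds^\star m\log m/n)^{1/2}$.

### 2.2 Penalized Likelihood and Early Stopping

After the continuous parameters are optimized, the objective of Xu et al. (2024) equals, up to a constant,
$$F_\lambda(D)=\sum_{v\in V}\log\hat\omega(v\mid\mathrm{pa}_D(v))+\lambda^2|D|.$$
Markov equivalent DAGs have equal scores. A search over a family $\mathcal D$ that stops at optimality gap $c\lambda^2$ returns a graph $D\in\mathcal D$ with
$$F_\lambda(D)\le\min_{\mathcal D}F_\lambda+c\lambda^2.\tag{1}$$

## 3. Impossibility when the superstructure is the moral graph

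### 3.1 A Reversible Model

Fix $L\ge2$ and $0<a\le1/4$. The DAG $G$ has a root $r$, a terminal vertex $t$, and $L$ layers of three vertices $(\ell,1),(\ell,2),(\ell,3)$. Its edges are
$$r\to(1,i),\qquad(\ell,i)\to(\ell+1,j)\quad(i\ne j),\qquad(L,i)\to t.$$
Thus $m=3L+2$ and $s^\star=6L$. Let $G'$ be obtained by reversing every edge.

The two DAGs have the same moral graph $M$, which consists of the skeleton and a triangle on each layer. Its degree is at most six. Each of the $6L-6$ edges between layers belongs to a v-structure in both DAGs, so it is compelled in both.

Let $X_\ell\in\mathbb R^3$ collect the variables in layer $\ell$, and let $A=a(\mathbf 1\mathbf 1^{\top}-I)$. Define $P_0$ by
$$X_1=\frac{a}{1-a^2}X_r\mathbf 1+\epsilon_1,\qquad X_{\ell+1}=AX_\ell+\epsilon_{\ell+1},\qquad X_t=a\mathbf 1^{\top}X_L+\epsilon_t.\tag{2}$$
Here $X_r$ has variance $(1-a^2)/(1-4a^2)$, each coordinate of $\epsilon_1$ has variance $1/(1-a^2)$, and all other noise variances equal one.

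### 3.2 The Lower Bound

**Theorem 1.** *For every $n\ge1$ and $0<\varepsilon<1$, there exist $P,P'\in\mathcal P(M,a^4,32)$, faithful to $G$ and $G'$ respectively, with $\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le\varepsilon$. The weights and noise variances of $P$ are within $\varepsilon$ of those in (2). Consequently, every estimator of the equivalence class satisfies*
$$\max_{P,P'}\ \mathrm{pr}(\text{error})\ge\frac{1-\varepsilon}{2},\qquad\max_{P,P'}\ E(d_{\rm cpdag})\ge(1-\varepsilon)(s^\star-3).$$

The proof is in Appendix A.2. Leaving the whole skeleton undirected incurs distance exactly $s^\star-3$. For this pair, the data therefore give essentially no help with orientation.

The constants $a^4$ and $32$ do not depend on $m$ or $n$. For large $n$, both models meet the hypotheses of Theorem 2 of Xu et al. (2024), and its recovery claim fails for at least one of them. Their proof applies the beta-min condition to the estimated ordering $\hat\pi$. However, the estimated graph can lie in $H$ while $G_{\hat\pi}$ does not.

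The pair $P,P'$ depends on $n$, as is usual in a minimax bound. We do not dispute consistency for a fixed faithful distribution, or the validity of their integer programming formulation.

**Remark 1.** The example is nearly homoscedastic. Only four noise variances in (2) differ from one, and the largest is $1+3a^2+O(a^4)$. In contrast, suppose that all weights have magnitude at least $a$ and all noise variances lie in $[1,\gamma]$, with $\gamma<1+a^2$. Given an ancestral set, a remaining vertex has conditional variance at most $\gamma$ if the set contains its parents, and at least $1+a^2$ otherwise. Variance-based ordering then succeeds with a positive margin (Chen et al., 2019; Park and Kim, 2020). As $a\to0$, the excess variance ratio in (2) is thus within a factor three of the least that any such example could have.

**Remark 2.** Dense superstructures do not remove the problem. For $L=2$, the proof uses only nine nonadjacent pairs. After adding isolated vertices, the same impossibility holds for every $m\ge8$ with a complete superstructure minus nine edges.

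## 4. Theoretical results for powers of the moral graph

### 4.1 Upper Bounds

For $S\subseteq N_H(v)$, let
$$T(v,S)=\{u\in S:|\hat b_u(v\mid S)|>\beta/2\}.$$
The *thresholded estimator* uses only the data, $H$ and $\beta$.

1. Form $\hat M$ by joining each $v$ to the vertices in $T(v,N_H(v))$.
2. For each ordering $\pi$, let $\hat D_\pi$ have parent sets $T(v,N_{\hat M}(v)\cap\mathrm{pre}(v))$.
3. Among the graphs $\hat D_\pi$ whose moral graph lies in $\hat M$, return one with fewest edges. If there is none, return the empty graph.

**Theorem 2.** *Let $P\in\mathcal P(H,\beta,\kappa)$ and $n>d$.*

*(a) If $M^2\subseteq H$, the thresholded estimator is Markov equivalent to $G^\star$ with probability at least*
$$1-md2^d\{1+\beta^2/(4\kappa^2)\}^{-(n-d)/2}.$$

*(b) Let $K$ satisfy $M\subseteq K$ and $K^2\subseteq H$. Let $\mathcal D$ contain $G^\star$ and consist of DAGs whose moral graphs lie in $K$. For each $0\le c<1$, there is $C=C(\kappa,c)$ such that, if*
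$$n\ge\frac{Cdm\log m}{\beta^2},\qquad\frac{C(d+\log m)}{n}\le\lambda^2\le\frac{\beta^2}{C(s^\star+1)},$$
*then with probability at least $1-1/m$, every $D\in\mathcal D$ satisfying (1) is Markov equivalent to $G^\star$.*

The proof is in Appendix A.3.

Part (a) needs order $\kappa^2(d+\log m)/\beta^2$ samples. For fixed $d$ and $\kappa\ge2$, and for $\beta\le1/2$, this is optimal by a standard argument. Let $H$ be a perfect matching and give one unknown matched pair correlation $\beta$. Each of these models has Kullback–Leibler divergence at most $\beta^2$ from $\mathcal N(0,I)$. Fano's inequality then requires order $\log m/\beta^2$ samples.

For fixed $d,\beta,\kappa$, part (b) needs order $m\log m$ samples. The restriction on moral graphs is linear in the edge indicators: allow only edges of $K$, and impose $g_{uw}+g_{vw}\le1$ whenever $u,v$ are nonadjacent in $K$. If $M^2\subseteq H$, one may take $K=M$, which step 1 recovers. If $M^4\subseteq H$, the choice $K=M^2$ also covers the unmodified search of Xu et al. (2024) over all DAGs with skeleton in $M$.

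### 4.2 A Matching Lower Bound for Penalized Likelihood

**Theorem 3.** *For every integer $k\ge2$, there are positive constants $\beta,\kappa,C,m_0$ with the following property. For all $m\ge m_0$ and $n\ge4$, there is a distribution $P\in\mathcal P(M^k,\beta,\kappa)$, whose true moral graph $M$ has maximum degree four, such that*
$$\mathrm{pr}\Big\{F_\lambda(G^\star)\le\min_{D:\,\mathrm{moral}(D)\subseteq M}F_\lambda(D)+\lambda^2\ \text{ for some }\lambda\ge0\Big\}\le\frac{C(n+m)}{m\log m}.$$

The proof is in Appendix A.4. If $n=o(m\log m)$, then with probability tending to one, no member of the true class satisfies (1) for any $\lambda$ and any $c\le1$. This includes exact optimization and penalties chosen from the data. It also covers larger search spaces, which can only lower the minimum.

In the example, a wrong DAG pays a constant loss in likelihood and saves order $m$ edges. Rejecting it requires $\lambda^2=O(1/m+1/n)$. Excluding spurious edges elsewhere requires $\lambda^2$ of order at least $\log m/n$.

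## 5. Discussion

A superstructure has two roles in this problem. It limits the search, and it selects the orderings on which signal strength is assumed. Our results show that the moral graph is too small for the second role, while its square is large enough.

Two questions remain open. For $L=2$, the moral graph in Theorem 1 has degree five, and we do not know whether a smaller degree permits such an example. We also do not know whether the fourth power can be reduced for the unmodified search in Theorem 2(b).

## References

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *J. Mach. Learn. Res.* 3.

Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.

Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.

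Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.* 8.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Park, G. and Kim, Y. (2020). Identifiability of Gaussian linear structural equation models with homogeneous and heterogeneous error variances. *J. Korean Statist. Soc.* 49.

Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7.

Robins, J. M., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

Squires, C., Amaniampong, J. and Uhler, C. (2020). Efficient permutation discovery in causal DAGs. arXiv:2011.03610.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.

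van de Geer, S. and Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* 41.

Weiss, G. (1975). Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12.

Xu, T., Taeb, A., Küçükyavuz, S. and Shojaie, A. (2024). Integer programming for learning directed acyclic graphs from non-identifiable Gaussian models. arXiv:2404.12592.

Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.* 51.

## Appendix

### A.1 Preliminaries

We use three standard results.

**(F1)** For almost every choice of edge weights and noise variances, a Gaussian structural equation model is faithful to its DAG (Spirtes et al., 2000).

**(F2)** Vertices $u,v$ are d-connected given $S$ if and only if a path avoiding $S$ joins them in the moral graph of the ancestral closure of $S\cup\{u,v\}$ (Lauritzen, 1996).

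**(F3)** If every d-separation of $D$ holds in $G$, then $G$ can be transformed into $D$ through a sequence of DAGs, by single edge additions and covered edge reversals. The reversals preserve the equivalence class (Chickering, 2002, Theorem 4).

By (F3), an I-map of a faithful distribution has at least $s^\star$ edges, with equality only if it is Markov equivalent to $G^\star$.

For distributions faithful to a given DAG $G$, both $G_\pi$ and $\Pi(H)$ depend only on $G$. In the two constructions below, these symbols always refer to faithful distributions, even when we evaluate coefficients at an unfaithful $P_0$.

**Lemma 4.** *Let $\pi\in\Pi(H)$, and let $u\prec v$ be nonadjacent in $H$. Every collider-free path between $u$ and $v$ in $G$ has an interior vertex in $\mathrm{pre}(v)$.*

*Proof.* Otherwise the path d-connects $u$ and $v$ given $\mathrm{pre}(v)\setminus\{u\}$, and $u\to v$ is an edge of $G_\pi$. ∎

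**Lemma 5.** *Let $\mathrm{moral}(G)\subseteq H$. Let $P_0$ be a centred Gaussian distribution that is Markov to $G$ and satisfies Assumption 2 strictly. Suppose its coefficient on every edge of every $G_\pi$, $\pi\in\Pi(H)$, exceeds $\beta$ in magnitude. Then, for each $n$, some $P\in\mathcal P(H,\beta,\kappa)$ faithful to $G$ has parameters arbitrarily close to those of $P_0$, with $\mathrm{TV}(P^{\otimes n},P_0^{\otimes n})$ arbitrarily small.*

*Proof.* The hypotheses are finitely many strict inequalities between continuous functions of the parameters. They persist in a neighbourhood, in which faithful parameters are dense by (F1). For fixed $n$, the total variation distance is also continuous. ∎

### A.2 Proof of Theorem 1

Write $x_i=(1,i)$ and $y_i=(2,i)$. Regard $r$ as layer $0$ and $t$ as layer $L+1$. Fix $\pi\in\Pi(M)$, and call an edge $u\to v$ of $G$ *inverted* if $v\prec u$.

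Permuting the three indices in all layers at once preserves $G$ and $P_0$. We may therefore assume $x_2,x_3\prec x_1$.

**Lemma 6.** *Every inverted edge ends at $x_1,x_2,x_3$ or $y_1$. If one ends at $y_1$, then $y_1\prec x_1$. Moreover, $\mathrm{pre}(x_1)\subseteq\{r,x_2,x_3,y_1\}$.*

*Proof.* Vertices two layers apart are nonadjacent in $M$. By Lemma 4,
$$\text{if }u\to w\to v,\text{ then }w\text{ is not the last of these three vertices.}\tag{3}$$
In particular, if an edge out of $w$ is inverted, then so is every edge into $w$.

Suppose $x_j\to y_i$ is inverted. Then $y_i\prec x_j\prec r$. The vertices $x_i,y_i$ are nonadjacent in $M$, so Lemma 4 applied to
$$x_i\leftarrow r\to x_j\to y_i$$
gives $x_j\prec x_i$. Hence $y_i\prec x_i$. The other parent of $y_i$ either precedes $y_i$ or has an inverted edge to it. In both cases it precedes $x_i$. Thus $x_i$ is last in its layer, so $i=1$. No edge into $y_2$ or $y_3$ is therefore inverted, and $x_1\prec y_2,y_3$.

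Next, suppose that $y_i\to z$ is inverted, with $z$ in layer three. The edges into $y_i$ are then inverted, so $i=1$ and $z\prec y_1\prec x_1$. The vertex $z$ has another parent $y_j$, and $x_1\to y_j\to z$ contradicts (3). So no edge into layer three is inverted. By (3), the same holds for all later layers.

Finally, every vertex beyond layer two is a descendant of $y_2$ or $y_3$, and so follows $x_1$. ∎

**Lemma 7.** *Under $P_0$, the coefficient on every edge of $G_\pi$ exceeds $a^4$ in magnitude.*

*Proof.* The initial conditions in (2) give
$$\mathrm{cov}(X_1)^{-1}=I-A^2=(1-a^2)I-a^2\mathbf 1\mathbf 1^\top.$$
By Lemma 6, the following cases cover every response vertex $v$.

(i) *The vertex $v$ lies beyond layer one and has no inverted incoming edge.* Its parents precede it and its descendants follow it. Its parents in $G_\pi$ are thus those in $G$, with coefficients $a$.

(ii) *$v=r$ and $x_1\prec r$.* Its parents in $G_\pi$ are $x_1,x_2,x_3$. The precision matrix of $P_0$ has $\Theta_{rr}=1$ and $\Theta_{rx_i}=-a$, so the coefficients are $a$.

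(iii) *$v=x_1$.* If $r\prec x_1$, its only parent is $r$, with coefficient $a/(1-a^2)$. Otherwise its parents are $x_2,x_3$, which d-separate it from $y_1$. Both coefficients are then $a^2/(1-2a^2)$.

(iv) *$v\prec x_1$.* Now $v$ and its predecessors lie in $\{r,x_2,x_3,y_1\}$. If they include both $r$ and $y_1$, then by (3) the later of these follows $x_2,x_3$, and so equals $v$. The earlier one can be dropped from the regression, because $x_2,x_3$ d-separate $r$ from $y_1$.

It remains to check regressions within $(r,x_2,x_3)$ and within $(x_2,x_3,y_1)$. With $\delta=a^4/(1-2a^2)$, the two precision matrices are
$$\begin{pmatrix}\frac{1-2a^2}{1-a^2}&-a&-a\\-a&1-a^2&0\\-a&0&1-a^2\end{pmatrix},\qquad\begin{pmatrix}1-a^2-\delta&-\delta&-a\\-\delta&1-a^2-\delta&-a\\-a&-a&1\end{pmatrix}.$$
The zero entry corresponds to a d-separation in $G$. All other off-diagonal entries exceed $a^4$ in magnitude, and all diagonal entries are at most one. This handles two regressors. Within each triple, covariances are at least $a^2$ and variances are at most $4/3$. This handles one regressor. ∎

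*Proof of Theorem 1.* Expanding the quadratic form from (2) gives the precision matrix $\Theta$ of $P_0$:

- Its diagonal is $1$ at $r$ and $t$, is $1+a^2$ on layers $1$ and $L$, and is $1+2a^2$ elsewhere.
- Its entry is $-a$ on each edge of the skeleton and $a^2$ on each pair within a layer.
- All other entries vanish.

Thus $P_0$ is invariant under the reflection $r\leftrightarrow t$, $(\ell,i)\leftrightarrow(L+1-\ell,i)$. This reflection preserves $M$ and maps $G$ to $G'$.

The weight matrix $B$ of (2) has row and column sums at most $3a/(1-a^2)\le4/5$. The noise covariance $\Omega$ has entries at most $5/4$. Hence the rows of $\Sigma=(I-B)^{-\top}\Omega(I-B)^{-1}$ have $\ell_1$ norm at most $125/4<32$. The rows of $\Theta$ have $\ell_1$ norm at most $(1+2a)^2<32$. So Assumption 2 holds strictly with $\kappa=32$.

Lemmas 5 and 7 give $P\in\mathcal P(M,a^4,32)$, faithful to $G$, with parameters within $\varepsilon$ of (2) and $\mathrm{TV}(P^{\otimes n},P_0^{\otimes n})\le\varepsilon/2$. Let $P'$ be its reflection. The triangle inequality gives the total variation bound, and the two error probabilities of any estimator sum to at least $1-\varepsilon$.

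In each equivalence class, exactly the three edges at the source are undirected. The distance between the classes is therefore $2(6L-6)+6=2(s^\star-3)$. Integrate the triangle inequality for $d_{\rm cpdag}$ against the minimum of the two sample densities. The two risks then sum to at least $2(s^\star-3)(1-\varepsilon)$. ∎

### A.3 Proof of Theorem 2

The main step extends the beta-min bound to certain orderings that may lie outside $\Pi(H)$.

**Lemma 8.** *Let $P\in\mathcal P(H,\beta,\kappa)$, $M\subseteq K$ and $K^2\subseteq H$. Let $\pi$ be any ordering. Suppose that $\{w\}\cup\mathrm{pa}_{G_\pi}(w)$ is a clique of $K$ for every $w\succ v$. Then $\mathrm{pa}_{G_\pi}(v)\subseteq N_K(v)$, and every nonzero entry of $b(v\mid\mathrm{pre}(v))$ has magnitude at least $\beta$.*

*Proof.* For $S\subseteq V$, let $U(S)$ be the graph of nonzero off-diagonal entries of $(\Sigma_{SS})^{-1}$. By (F2), $U(V)=M$. The regression of $w\in S$ on $S\setminus\{w\}$ is supported exactly on the neighbours of $w$ in $U(S)$. By the Schur complement formula, deleting $w$ can create edges only between these neighbours.

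Deleting the last vertex $w$ of $S$ in a topological ordering of $G^\star$ creates no edges. This is Proposition 3 of Squires et al. (2020), and we recall the reason. The vertex $w$ has no child in the ancestral closure of $S$. Its neighbours in the moral graph of that closure are its parents, which form a clique. Two paths to $w$ with interiors outside $S$ can therefore be joined while bypassing $w$. By (F2), the neighbours of $w$ in $U(S)$ are already pairwise adjacent.

Now delete the vertices after $v$, in reverse order of $\pi$. The clique hypothesis gives $U(\mathrm{pre}(v)\cup\{v\})\subseteq K$. This proves the first assertion and shows that $U(\mathrm{pre}(v))\subseteq K^2$.

Rearrange $\mathrm{pre}(v)$ into a topological order of $G^\star$, and call the resulting ordering $\pi'$. By the second paragraph, all edges of $G_{\pi'}$ within $\mathrm{pre}(v)$ lie in $K^2$. The regressions of $v$ and of later vertices are unchanged. Thus $\pi'\in\Pi(H)$, and Assumption 3 proves the second assertion. ∎

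We apply the lemma as follows. Let $\mathrm{moral}(D)\subseteq K$, and let $\pi$ be a topological ordering of $D$. If $D$ is not an I-map, then $G_\pi\not\subseteq D$. Call the last $v$ with $\mathrm{pa}_{G_\pi}(v)\not\subseteq\mathrm{pa}_D(v)$ the *last deficient vertex*. Each vertex and its parents in $D$ form a clique of $K$, so Lemma 8 applies at $v$.

*Proof of Theorem 2(a).* Fix $u\in S\subseteq N_H(v)$. Given the regressors, $\hat b_u(v\mid S)-b_u(v\mid S)$ is centred Gaussian with variance at most $\kappa^2/Z$, where $Z\sim\chi^2_{n-|S|+1}$. The probability that its magnitude is at least $\beta/2$ is at most
$$2E\exp\{-\beta^2Z/(8\kappa^2)\}\le2\{1+\beta^2/(4\kappa^2)\}^{-(n-d)/2}.$$
There are at most $md2^{d-1}$ triples $(v,S,u)$. We work on the event that all these errors are below $\beta/2$.

Apply Lemma 8 with $K=M$ and $v$ last. The vector $b(v\mid V\setminus\{v\})$ has support $N_M(v)\subseteq N_H(v)$, and its nonzero entries have magnitude at least $\beta$. Hence $\hat M=M$.

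A topological ordering $\pi$ of $G^\star$ belongs to $\Pi(H)$ and gives $\hat D_\pi=G^\star$. The output therefore has at most $s^\star$ edges.

Suppose that some $\hat D_\pi$ with moral graph in $M$ is not an I-map. At its last deficient vertex $v$, Lemma 8 gives
$$\mathrm{pa}_{G_\pi}(v)\subseteq S:=N_M(v)\cap\mathrm{pre}(v).$$
The population regressions of $v$ on $S$ and on $\mathrm{pre}(v)$ thus agree, and their nonzero coefficients have magnitude at least $\beta$. All of them survive thresholding, which contradicts deficiency. The output is an I-map with at most $s^\star$ edges, so (F3) completes the proof. ∎

*Proof of Theorem 2(b).* We show that each $D\in\mathcal D$ outside the true class has $F_\lambda(D)-F_\lambda(G^\star)>c\lambda^2$.

*Case 1: $D$ is an I-map.* Let $S\cup\{u\}\subseteq N_H(v)$, with $u\notin S$ and $X_u$ independent of $X_v$ given $X_S$. Put
$$W=\log\frac{\hat\omega(v\mid S)}{\hat\omega(v\mid S\cup\{u\})}.$$
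Then $e^{-W}\sim\mathrm{Beta}(\alpha,1/2)$ with $\alpha=(n-|S|-1)/2$. This distribution stochastically dominates $\mathrm{Beta}(\alpha,1)$, so $\mathrm{pr}(W\ge x)\le e^{-(n-d)x/2}$. For $C$ large, a union bound shows that all such $W$ are at most $(1-c)\lambda^2/2$, with probability at least $1-1/(2m)$.

Follow the sequence from $G^\star$ to $D$ given by (F3). Each intermediate graph is an I-map with skeleton in $H$. Reversals leave the score unchanged. Each addition raises it by $\lambda^2-W>c\lambda^2$, for one of the variables $W$ above. At least one addition occurs.

*Case 2: $D$ is not an I-map.* Let $\Theta$ be the maximum likelihood precision matrix for $D$, and let $\Theta^\star=\Sigma^{-1}$. Put
$$\ell(\Theta)=\mathrm{tr}(\Theta\Sigma)-\log\det\Theta,\qquad R=\ell(\Theta)-\ell(\Theta^\star).$$
At the last deficient vertex, $D$ omits a coefficient of magnitude at least $\beta$. This raises the residual variance by at least $\beta^2/\kappa$. Therefore
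$$R\ge\sum_v\log\frac{\omega(v\mid\mathrm{pa}_D(v))}{\omega(v\mid\mathrm{pre}(v))}\ge\Delta:=\log(1+\beta^2/\kappa^2),$$
where $\beta^2/(2\kappa^2)\le\Delta<1$.

Let $\mu_i$ be the eigenvalues of $\Sigma^{1/2}(\Theta-\Theta^\star)\Sigma^{1/2}$, and let $x=(\sum_i\mu_i^2)^{1/2}$. Then
$$R=\sum_i\{\mu_i-\log(1+\mu_i)\}\ge\frac{x^2}{2(1+x)}.$$
It follows that $x\le2R+(2R)^{1/2}\le4R/\Delta^{1/2}$.

Let $z$ be the Frobenius norm of $\hat\Sigma-\Sigma$ restricted to $H$ and the diagonal. Entrywise Gaussian concentration gives $z^2\le C'\kappa^2dm\log m/n$ with probability at least $1-1/(2m)$, for an absolute constant $C'$. For $C$ large, this implies $z\le\Delta^{1/2}/(8\kappa)$.

The matrix $\Theta-\Theta^\star$ is supported on $H$ and the diagonal, and its Frobenius norm is at most $\kappa x$. Since $\Theta^\star$ belongs to the model of $G^\star$,
$$F_\lambda(D)-F_\lambda(G^\star)\ge R-\kappa xz-\lambda^2s^\star\ge\Delta/2-\lambda^2s^\star>\lambda^2.$$
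The last step uses the upper bound on $\lambda^2$. Neither of the two events depends on $D$, so the conclusion holds for all $D$ at once. ∎

### A.4 Proof of Theorem 3

**The graph.** Put $N=3k+1$ and $L=\lfloor(m-N-1)/5\rfloor$. The main component of $G^\star$ is a chain of blocks. Block $0$ has edges
$$z_1\to z_2\to\cdots\to z_N\to c_0,\qquad z_1\to c_0.$$
For $j=1,\dots,L$, block $j$ is the triangle
$$c_{j-1}\to y_j\to c_j,\qquad c_{j-1}\to c_j.$$
There are also $L$ separate components $e_i\to g_i\leftarrow f_i$ and at most four isolated vertices. The moral graph has maximum degree four.

Give $c_0$ and the $z_i$ index $0$, and give $y_j,c_j$ index $j$. Vertices of index above $j$ are *downstream* of $c_j$. The other vertices of the main component, apart from $c_j$, are *upstream* of it.

**The distribution.** Temporarily attach a child $o$ to $c_0$. By (F1), choose a Gaussian distribution faithful to block $0$ together with $o$, scaled so that $c_0$ has variance one. Let $Q$ be its marginal on block $0$, which is faithful to that block.

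Let $Q_q$ be obtained by adding $q$ to the $(c_0,c_0)$ entry of the precision matrix of $Q$. Conditioning on $o$ gives the covariance of $Q_{q_1}$ for some $q_1>0$. A conditional covariance under $Q_q$ vanishes exactly when a certain minor of the precision matrix vanishes, and this minor is affine in $q$. If it is nonzero at $q_1$, it has at most one root. Hence there is $q_0\in(0,1]$ such that, for $u,v,S$ within block $0$,
$$\mathrm{cov}_{Q_q}(X_u,X_v\mid X_S)\ne0\quad\text{if }0<q\le q_0\text{ and }u,v\text{ are d-connected given }S\cup\{o\}.\tag{4}$$

Discard $o$, and choose $0<\rho\le1/2$ with $\tau:=1/(1-2\rho^2)\le1+q_0$. These choices depend only on $k$.

To define $P_0$, take $X_{c_L}$ and all $X_{y_j}$ independent and standard normal. Using independent errors, set
$$X_{c_{j-1}}=\rho(X_{c_j}+X_{y_j})+\epsilon_j,\qquad\epsilon_j\sim\mathcal N(0,1/\tau).$$
Every $X_{c_j}$ has variance one. Draw the $z$ variables from the conditional law of $Q$ given $X_{c_0}$. Give the remaining components unit weights and unit noise variances.

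Given $X_{c_j}$, the variables upstream and downstream of $c_j$ are independent. Since blocks $1,\dots,L$ are complete, $P_0$ is Markov to $G^\star$. It is not faithful, because $y_j$ and $c_j$ are independent. The next two lemmas show that no ordering in $\Pi(M^k)$ reveals this.

**Lemma 9.** *Let $\pi\in\Pi(M^k)$.*

*(a) The first vertex of the main component is one of the $z_i$.*

*(b) For $h\ge0$, every vertex of index at least $h+k$ is preceded by one of $c_h,\dots,c_{h+k-1}$.*

*Proof.* (a) Otherwise $c_0$ or one of its descendants precedes every $z_i$. The $z_i$ form a cycle of length $N$ in $M$, and distances between them in $M$ equal distances along this cycle.

Mark the $z_i$ in the order $\pi$. The first mark leaves one arc of length $N$, and each later mark splits an arc. At the first time that no arc is longer than $2N/3$, the new mark $v$ bounds an arc of length in $(N/3,2N/3]$. Its other endpoint $u$ is at distance at least $N/3>k$ from $v$.

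This arc gives a path in $G^\star$, after the step from $z_N$ to $z_1$, if present, is replaced by $z_N\to c_0\leftarrow z_1$. The interior noncolliders follow $v$. The only possible collider is $c_0$, which lies in $\mathrm{pre}(v)$ or has a descendant there. Thus $u\to v$ is an edge of $G_\pi$ outside $M^k$, a contradiction.

(b) It suffices to treat the earliest vertex $w$ of index at least $h+k$. Let its index be $i$. Take a directed path from the first $z$ vertex through $c_0\to\cdots\to c_{i-1}\to w$. Among its vertices that precede $w$ in $\pi$, let $u$ be the closest to $w$ along the path.

By Lemma 4, $u$ is within distance $k$ of $w$ in $M$. Hence $u=c_l$ with $l\ge i-k\ge h$. The choice of $w$ gives $l<h+k$. ∎

**Lemma 10.** *Let $u,v,S$ lie in the main component. Suppose that $u,v$ are d-connected given $S$, and that $S\cup\{u,v\}$ contains some $z_i$. Then $\mathrm{cov}_{P_0}(X_u,X_v\mid X_S)\neq0$.*

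*Proof.* Any $c_j$ that separates $u$ from $v$ is a noncollider on every path between them, so it is not in $S$. List $u$, these separating vertices in order, and $v$. Given $X_S$, their variables form a Gaussian Markov chain. The conditional correlation of $u,v$ is therefore the product of those of consecutive pairs. Each such pair lies in one block and is d-connected given $S$. We show that every factor is nonzero.

Let $S'$ be the part of $S$ on one side of $c_j$. Conditioning on $S'$ adds $1/\omega(c_j\mid S')-1$ to the $(c_j,c_j)$ precision entry of the block on the other side. If $S'$ is downstream, this increment is at most $\tau-1\le q_0$.

For block $0$, the increment is positive whenever $S$ has a vertex downstream of $c_0$, because every such vertex is correlated with $c_0$. Then (4) applies. If $S$ has no such vertex, faithfulness of $Q$ applies.

For block $j\ge1$, the precision matrix of $(c_{j-1},y_j,c_j)$, given the part of $S$ outside the block, is
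$$\begin{pmatrix}\tau+p&-\rho\tau&-\rho\tau\\-\rho\tau&1+\rho^2\tau&\rho^2\tau\\-\rho\tau&\rho^2\tau&1+\rho^2\tau+q\end{pmatrix},\qquad p,q\ge0.$$
All off-diagonal entries are nonzero, which settles the case where the third vertex of the block is in $S$. Otherwise we eliminate that vertex. The resulting entries for the pairs $(c_{j-1},y_j)$, $(c_{j-1},c_j)$ and $(y_j,c_j)$ are, respectively,
$$-\frac{\rho\tau(1+q)}{1+\rho^2\tau+q},\qquad-\frac{\rho\tau}{1+\rho^2\tau},\qquad\frac{\rho^2\tau p}{\tau+p}.$$
The first two are nonzero. The third pair occurs only if neither $u$ nor $v$ is a $z$ vertex, in which case $S$ contains some $z_i$. Since
$$\mathrm{cov}(X_{z_i},X_{c_{j-1}})=\rho^{j-1}\mathrm{cov}_Q(X_{z_i},X_{c_0})\ne0,$$
we then have $p>0$. ∎

*Proof of Theorem 3.* We first verify the assumptions, with constants that do not depend on $L$.

By Lemmas 9(a) and 10, each edge of $G_\pi$ in the main component has a nonzero coefficient under $P_0$, for every $\pi\in\Pi(M^k)$. Let $v$ have index $j$. If $j\ge k$, Lemma 9(b) places one of $c_{j-k},\dots,c_{j-1}$ before $v$. If a predecessor of $v$ has index above $j+k$, it also places one of $c_{j+1},\dots,c_{j+k}$ before $v$. The regression of $v$ on its predecessors thus uses only indices in $[j-k,j+k]$.

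Up to a shift of indices, these windows have finitely many distributions as $j$ and $L$ vary. So the nonzero coefficients range over a finite set that depends only on $k$. The three-vertex components are identical and faithful. All the required coefficients therefore exceed some $\beta(k)>0$ in magnitude.

Covariances between indices $i$ and $j$ are $O(\rho^{|i-j|})$. The precision matrix has bounded entries and at most five nonzero entries per row. Hence Assumption 2 holds strictly for some $\kappa(k)$. Lemma 5 gives $P\in\mathcal P(M^k,\beta,\kappa)$, faithful to $G^\star$, with $\mathrm{TV}(P^{\otimes n},P_0^{\otimes n})\le1/L$. It now suffices to bound the probability under $P_0$.

Form $D_0$ from $G^\star$ by deleting the two edges into $c_0$ and replacing each triangle by $y_j\to c_{j-1}\leftarrow c_j$. Its moral graph lies in $M$, and $|D_0|=s^\star-L-2$. Factoring the sample determinant of each triangle in the two orders gives a telescoping sum, and
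$$Y:=F_0(D_0)-F_0(G^\star)=\log\frac{\hat\omega(c_0)}{\hat\omega(c_0\mid z_1,z_N)}+\sum_{j=1}^L\log\frac{\hat\omega(y_j)}{\hat\omega(y_j\mid c_j)}.$$
All terms are nonnegative. The first has mean $-\log\omega(c_0\mid z_1,z_N)+2/(n-2)$. Since $y_j,c_j$ are independent, each other term is distributed as $\log(1+\chi_1^2/\chi^2_{n-1})$, with independent chi-squared variables. Its mean is at most $1/(n-3)$. Thus $E(Y)\le C_1(1+L/n)$, where $C_1$ depends only on $k$.

Next, form $D_i$ by adding $e_i\to f_i$ to $G^\star$. Its moral graph is $M$. The gains $W_i=F_0(G^\star)-F_0(D_i)$ are independent, and $e^{-W_i}\sim\mathrm{Beta}(\alpha,1/2)$ with $\alpha=(n-1)/2$. Their density is
$$\frac{\Gamma(\alpha+1/2)}{\Gamma(1/2)\Gamma(\alpha)}\,\frac{e^{-\alpha w}}{(1-e^{-w})^{1/2}}\ \ge\ \frac{(\alpha/2)^{1/2}}{\Gamma(1/2)}\,\frac{e^{-\alpha w}}{w^{1/2}}.$$
Here we used $\Gamma(\alpha+1/2)/\Gamma(\alpha)\ge(\alpha-1/2)^{1/2}$, which follows from log-convexity. Consequently, for an absolute constant $c_1>0$,
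$$\mathrm{pr}(nW_i\ge\log L)\ge2^{-1/2}\,\mathrm{pr}(\chi_1^2\ge\log L)\ge c_1(L\log L)^{-1/2}.$$
For large $L$, it follows that $\max_iW_i\ge(\log L)/n$ with probability at least $1-1/L$.

Suppose the event in the theorem occurs for some $\lambda$. Comparison with $D_0$ gives $Y\ge(L+1)\lambda^2$. Comparison with each $D_i$ gives $W_i\le2\lambda^2$. Hence $Y\ge L\max_iW_i/2$, an inequality that does not involve $\lambda$. By Markov's inequality, its probability is at most
$$\frac1L+\mathrm{pr}\Big(Y\ge\frac{L\log L}{2n}\Big)\le\frac1L+\frac{2C_1(n+L)}{L\log L}.$$
Passing from $P_0$ to $P$ adds at most $1/L$. Since $L\asymp m$, the theorem follows. ∎
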